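\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\B{\mathcal B}
\def\ii{\mathrm i}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Exponential stability of wave equations coupled by velocities in heterogeneous media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ wave equations with Dirichlet conditions, coupled by velocities through a space-dependent, possibly nonsymmetric matrix with values in a compact set $\B$. For equal speeds in dimension $d\ge2$, exponential stability holds for all bounded open sets and all such coefficients if and only if $\B$ has a common quadratic Lyapunov function. In this case of equal speeds we also compute the worst decay rate in the limit of small domains. For arbitrary speeds, we fix any bounded domain of dimension $d\ge2$ and allow an arbitrary positive weight in front of the matrix. A common Lyapunov matrix commuting with the matrix of speeds is then necessary and sufficient for stability that survives a small enlargement of $\B$. Both criteria fail in dimension one when $N\ge10$.
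\end{abstract}

\section{Introduction and Main Results}

We ask which velocity couplings make a system of wave equations exponentially stable when the coefficients change from point to point.

For one damped string, the decay rate was determined by Cox and Zuazua \cite{CZ}. For two equations with a constant real matrix $B$,
\[
U_{tt}-\Delta U+BU_t=0,\qquad U=(u,v)^T,
\]
Cui and Wang \cite[Theorem 1.1]{CW} proved that exponential stability is equivalent to the spectrum of $B$ lying in the open right half-plane. For two different speeds they stated a sufficient condition \cite[Theorem 4.3]{CW}.

Much of the related work concerns one damped equation and an antisymmetric coupling, such as
\[
u_{tt}-c^2\Delta u+a(x)u_t+b(x)v_t=0,\qquad v_{tt}-\Delta v-b(x)u_t=0 .
\]
Exponential, polynomial or logarithmic decay, depending on the speeds and the geometry, was obtained by Alabau-Boussouira, Wang and Yu \cite{AWY}, Abdallah et al.\ \cite{ACGW}, Kassem et al.\ \cite{KMTW}, and Cui and Wang \cite{CW2}. For $N$ equations of equal speed on a closed manifold, with a smooth nonnegative Hermitian damping matrix, Klein \cite{Klein} expressed the best decay rate through the spectrum and a matrix ODE along geodesics. In these systems a decreasing energy is given from the start. We make no such assumption, and show that one has to exist if stability is to be independent of how the coefficients are arranged.

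Let $\Omega\subset\R^d$ be a nonempty bounded open set, $D$ a positive diagonal $N\times N$ matrix, and $C\in L^\infty(\Omega;\R^{N\times N})$. The system is
\begin{equation}\label{wave}
\begin{cases}
U_{tt}-D\Delta U+C(x)U_t=0&\text{in }\Omega\times(0,+\infty),\\
U=0&\text{on }\partial\Omega\times(0,+\infty),\\
(U,U_t)(0)=(U^0,U^1)&\text{in }\Omega,
\end{cases}
\end{equation}
and its energy is $E(t)=\frac12\int_\Omega|U_t|^2+|D^{1/2}\nabla U|^2\,dx$.

\begin{defn}
The decay rate $\omega(\Omega,C)$ is the supremum of the $\omega\in\R$ for which some $M$ satisfies $E(t)\le Me^{-\omega t}E(0)$ for all $t\ge0$ and all finite energy solutions. System \eqref{wave} is exponentially stable if $\omega(\Omega,C)>0$.
\end{defn}

Let $\B\subset\R^{N\times N}$ be nonempty and compact. A \emph{$\B$-field} is a measurable map $\Omega\to\B$. A \emph{weight} is a function $a\in L^\infty(\Omega)$ with positive essential infimum. Our condition is
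\begin{equation}\label{L}
\exists\,P=P^T>0:\qquad PD=DP,\qquad PB+B^TP>0\quad\forall B\in\B .
\end{equation}
By compactness, it is equivalent to the positivity of the finite number
\begin{equation}\label{sigma}
\sigma=\sup\{s\in\R:\ \exists\,P=P^T>0,\ PD=DP,\ PB+B^TP\ge2sP\ \ \forall B\in\B\}.
\end{equation}
Replacing $\B$ by $\B-sI$ replaces $\sigma$ by $\sigma-s$. We prove two theorems.

\begin{thm}\label{thm1}
Let $d\ge2$ and $D=I$. System \eqref{wave} is exponentially stable for every bounded open set $\Omega\subset\R^d$ and every $\B$-field $C$ if and only if \eqref{L} holds. Moreover, whatever the sign of $\sigma$,
\begin{equation}\label{rate}
\lim_{\rho\to0}\ \inf\ \omega(\Omega,C)=\sigma ,
\end{equation}
where the infimum is over smooth connected $\Omega$ of diameter at most $\rho$ and over $\B$-fields $C$. If $\sigma<0$, some smooth connected $\Omega$ and some $\B$-field admit an exponentially growing solution.
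\end{thm}

\begin{thm}\label{thm2}
Let $d\ge2$, let $D$ be arbitrary, and fix any nonempty bounded open set $\Omega\subset\R^d$. Consider \eqref{wave} with $C(x)=a(x)B(x)$.

i) If $\sigma>0$, it is exponentially stable for every weight $a$ and every $\B$-field $B$.

ii) If $\sigma<0$ and $\B$ contains an invertible matrix, it has an exponentially growing solution for some weight $a$ and some $\B$-field $B$. If $\B$ is also convex, both can be taken in $C^\infty(\overline\Omega)$.

iii) Condition \eqref{L} holds if and only if $\B$ has a compact neighborhood $\B'$ such that the system is exponentially stable for every weight and every $\B'$-field.
\end{thm}

\begin{rem}
Let $\B=\{B\}$ and $D=I$. By Lyapunov's theorem, \eqref{L} says that all eigenvalues $g$ of $B$ have $\Re g>0$. Here necessity holds on each domain, because for a Dirichlet eigenvalue $\mu$ the roots of $\lambda^2+g\lambda+\mu$ sum to $-g$. So \cite[Theorem 1.1]{CW} is the case of a single $2\times2$ matrix.

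For a single $2\times2$ matrix $B=(b_{ik})$ and two different speeds, $P$ is diagonal. Then \eqref{L} reads $b_{11}>0$, $b_{22}>0$, $\det B>0$, which is the sufficient condition of \cite[Theorem 4.3]{CW}.
\end{rem}

\begin{rem}
The sufficiency of \eqref{L} is the usual weighted energy argument, also used in \cite{CW}. The necessity and formula \eqref{rate} are, to our knowledge, new. They contrast with switched ODEs, which can be stable under all switchings without a common quadratic Lyapunov function \cite{DaM}. They also contrast with dimension one (Theorem \ref{thm1d}) and with constant weights (Theorem \ref{thm3}). The closest statements in spirit that we know are the converse passivity theorems of control theory \cite{CH,KS}. There the system faces an arbitrary passive environment, whereas here the only interconnection is a scalar Dirichlet Laplacian.
\end{rem}

Section 2 contains three approximation lemmas for eigenvalues. Section 3 proves both theorems. Section 4 treats two materials, dimension one and constant weights. The Appendix states the quoted results.

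\section{Preliminaries}

Write $D=\sum_{j=1}^rc_j^2\Pi_j$, where the speeds $c_j>0$ are distinct and the $\Pi_j$ are the spectral projections of $D$. Functions are complex valued. This does not change $\omega(\Omega,C)$, since the coefficients are real.

On $\mathcal H=H_0^1(\Omega)^N\times L^2(\Omega)^N$, let $\mathcal A(U,V)=(V,D\Delta U-CV)$, with domain $\{U,V\in H_0^1(\Omega)^N:\Delta U\in L^2(\Omega)^N\}$. This is a bounded perturbation of a skew-adjoint operator with compact resolvent. It generates the $C_0$-semigroup solving \eqref{wave}, and its spectrum consists of the $\lambda$ for which
\[
\lambda^2U-D\Delta U+\lambda CU=0
\]
has a nonzero solution in $H_0^1(\Omega)^N$. We call these the eigenvalues of $(\Omega,C)$. If $\lambda$ is one of them and $h>0$, then
\begin{equation}\label{scale}
\omega(\Omega,C)\le-2\Re\lambda,\qquad \lambda/h\ \text{ is an eigenvalue of }\ \big(h\Omega,\,h^{-1}C(\cdot/h)\big).
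\end{equation}

For an open set $O\subset\Omega$, let $K_Of$ be the solution of $-\Delta u=f$ in $H^1_0(O)$, extended by zero. Then $\lambda$ is an eigenvalue of $(O,C)$ exactly when $I+K_OD^{-1}(\lambda^2+\lambda C)$ is not injective on $L^2(\Omega)^N$.

We use the following fact several times. If self-adjoint operators $T_n$ on $L^2(\Omega)$ tend to $0$ strongly and are uniformly bounded from $L^2$ to $H_0^1$, then $\|T_n\|\to0$. Indeed, they map the unit ball into one compact set, on which they tend to $0$ uniformly, and $\|T_n\|^2=\|T_n^2\|$.

\begin{lem}\label{persist}
Let $F$ be an entire family of compact operators with $F(0)=0$, such that $I+F(\lambda_0)$ is not injective. Let $F_n$ be holomorphic families of compact operators near $\lambda_0$, converging to $F$ in norm, uniformly near $\lambda_0$. Then there are $\lambda_n\to\lambda_0$ such that $I+F_n(\lambda_n)$ is not injective for large $n$.
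\end{lem}

\begin{proof}
By the analytic Fredholm theorem, $I+F$ is invertible on every small circle about $\lambda_0$. Suppose that, for infinitely many $n$, $I+F_n$ is invertible on the enclosed disc. The inverses are then uniformly bounded on the circle for large $n$, and hence at $\lambda_0$ by the maximum principle. This is impossible, since $(I+F_n(\lambda_0))U\to0$ for some $U\ne0$.
\end{proof}

The next lemma replaces a potential by a change of domain.

\begin{lem}\label{holes}
Let $d\ge2$, let $Q$ be a bounded open box, $0\le q\in L^\infty(Q)$ and $C\in L^\infty(Q;\R^{N\times N})$. Suppose that $\lambda_0^2U+D(-\Delta+q)U+\lambda_0CU=0$ has a nonzero solution in $H^1_0(Q)^N$. Then there are smooth connected open sets $O\subset Q$ for which $(O,C)$ has an eigenvalue arbitrarily close to $\lambda_0$.
\end{lem}

\begin{proof}
Lemma \ref{DM} gives open sets $O_n$ with $K_{O_n}\to(-\Delta+q)^{-1}$ strongly, hence in norm. By Lemma \ref{persist}, $(O_n,C)$ has an eigenvalue close to $\lambda_0$ for large $n$. Fix such an $n$, and exhaust $O_n$ by an increasing sequence of smooth open sets. Their Green operators converge to $K_{O_n}$ strongly, hence in norm, so Lemma \ref{persist} applies again. Finally, keep a component on which the eigenfunction is nonzero.
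\end{proof}

The third lemma uses overdamping to produce a Dirichlet wall inside a given domain.

\begin{lem}\label{wall}
Let $O\Subset\Omega$ be smooth and let $\lambda_0$ be an eigenvalue of $(O,C)$. Let $B_0$ be a real matrix such that $\lambda_0D^{-1}B_0$ has no eigenvalue in $(-\infty,0]$. Put $C_n=C$ in $O$ and $C_n=nB_0$ in $\Omega\setminus O$. Then $(\Omega,C_n)$ has eigenvalues $\lambda_n\to\lambda_0$.
\end{lem}

\begin{proof}
Let $\chi=1_{\Omega\setminus O}$. For $z=|z|e^{\ii\theta}\ne0$ with $|\theta|<\pi$,
\[
\Re\Big(e^{-\ii\theta/2}\int_\Omega|\nabla u|^2+nz\chi|u|^2\,dx\Big)\ge\cos\frac\theta2\int_\Omega|\nabla u|^2\,dx .
\]
So the compact operators $k_n(z)=(-\Delta+nz\chi)^{-1}$ are holomorphic on $\C\setminus(-\infty,0]$ and locally bounded there, uniformly in $n$.

For $z>0$, the functions $u_n=k_n(z)f$ are bounded in $H^1_0(\Omega)$, and $\chi u_n\to0$ in $L^2$. As $O$ is smooth, every weak limit point lies in $H_0^1(O)$, and so equals $K_Of$. Hence $k_n(z)\to K_O$ strongly, and then in norm. By Vitali's theorem, the norm convergence holds locally uniformly on $\C\setminus(-\infty,0]$.

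For $\lambda$ near $\lambda_0$, use a fixed contour in this slit plane around the spectrum of $\lambda D^{-1}B_0$. Then, uniformly in $\lambda$,
\[
(-\Delta+n\chi\lambda D^{-1}B_0)^{-1}=\frac1{2\pi\ii}\oint k_n(z)\,(z-\lambda D^{-1}B_0)^{-1}dz\ \longrightarrow\ K_O .
\]
Apply Lemma \ref{persist} to $F_n(\lambda)=(-\Delta+n\chi\lambda D^{-1}B_0)^{-1}D^{-1}(\lambda^2+\lambda1_OC)$.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

Section 3.1 gives the lower bounds on the decay rate. For the upper bounds, we first turn $\sigma<0$ into an unstable system of finitely many oscillators with a conservative coupling. We then realize that system inside \eqref{wave}.

\subsection{Multiplier method}

\begin{prop}\label{energy}
Let $P=P^T>0$ commute with $D$. Assume that $PC+C^TP\ge2sP$ and $\|P^{1/2}CP^{-1/2}\|\le b$ almost everywhere. Let $\mu$ be the first Dirichlet eigenvalue of $-D\Delta$ in $\Omega$. Then, for every $\theta<s$,
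\begin{equation}\label{lower}
\omega(\Omega,C)\ge\theta-\frac{\theta^2(b+|\theta|)^2}{8\mu(s-\theta)} .
\end{equation}
In particular, if $s>0$, a small $\theta>0$ shows that \eqref{wave} is exponentially stable.
\end{prop}

\begin{proof}
Replacing $U$ by $P^{1/2}U$, we may assume $P=I$. The function $Y=e^{\theta t/2}U$ solves
\[
Y_{tt}-D\Delta Y+(C-\theta)Y_t=\tfrac\theta2\big(C-\tfrac\theta2\big)Y .
\]
Let $E_Y$ be its energy and $k=|\theta|(b+|\theta|)/2$. For data in the domain of $\mathcal A$, the multiplier $\overline{Y_t}$ gives
\[
E_Y'\le-(s-\theta)\|Y_t\|^2+k\|Y\|\,\|Y_t\|\le\frac{k^2\|Y\|^2}{4(s-\theta)}\le\frac{k^2}{2\mu(s-\theta)}E_Y .
\]
By Poincar\'e's inequality, $E_Y(t)$ and $e^{\theta t}E(t)$ are comparable, uniformly in $t$. Gronwall's lemma and density give \eqref{lower}.
\end{proof}

\subsection{A finite dimensional instability}

Equip $\C^{N\times m}$ with the inner product $\operatorname{tr}(XY^*)$. Given matrices $B_1,\dots,B_m$, and $X$ with columns $x_1,\dots,x_m$, write $\mathbf BX=(B_1x_1,\dots,B_mx_m)$.

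\begin{prop}\label{matrix}
Assume $\sigma<0$. There are $m\ge1$ and $B_1,\dots,B_m\in\B$ with the following property. For any real symmetric positive definite $m\times m$ matrices $T_1,\dots,T_r$, there are real symmetric matrices $H_1,\dots,H_r$, a number $z$ with $\Re z>0$, and $0\ne X\in\C^{N\times m}$ such that
\begin{equation}\label{finite}
\mathbf BX+\sum_{j=1}^r\Pi_jX(zT_j+\ii H_j)=0 .
\end{equation}
\end{prop}

\begin{proof}
$\bullet$ Step 1. Separation. This is the standard alternative for linear matrix inequalities; see \cite{BEFB}. Fix $s\in(\sigma,0)$. In the space of real symmetric matrices commuting with $D$, let $\mathcal C$ be the compact convex hull of the matrices
\[
\sum_j\Pi_j\big((B-s)vv^T+vv^T(B-s)^T\big)\Pi_j,\qquad B\in\B,\quad v\in\R^N,\quad|v|=1 .
\]
Suppose that $\mathcal C$ misses the cone of negative semidefinite matrices. Separation gives $P\ge0$, commuting with $D$, with $v^TP(B-s)v>0$ for all such $B$ and $v$. Then $P$ is injective, so $P>0$ and $\sigma\ge s$, a contradiction.

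Some finite convex combination is therefore negative semidefinite. Absorb its coefficients into the vectors. We obtain $B_1,\dots,B_n\in\B$ and $0\ne V\in\R^{N\times n}$ such that $V_j=\Pi_jV$ and $W_j=\Pi_j\mathbf BV$ satisfy
\begin{equation}\label{dual}
W_jV_j^T+V_jW_j^T-2sV_jV_j^T\le0,\qquad j=1,\dots,r .
\end{equation}

$\bullet$ Step 2. A dissipative coupling. Let $V_j^+$ be the Moore--Penrose inverse of $V_j$. Then $R_j=V_j^+V_j=V_j^T(V_j^+)^T$ is an orthogonal projection, and $V_jR_j=V_j$. Put $Z_j=-V_j^+W_jR_j$. Multiplying \eqref{dual} by $V_j^+$ on the left and by its transpose on the right gives
\[
Z_j+Z_j^T+2sR_j\ge0 .
\]
If $V_j^Ty=0$, the semidefinite form in \eqref{dual} vanishes at $y$. Its matrix then annihilates $y$, that is, $V_jW_j^Ty=0$. So the range of $W_jR_j$ lies in the range of $V_j$, whence $V_jZ_j=-W_jR_j$.

On $\C^{N\times n}$, define the orthogonal projection $\mathbf RX=\sum_j\Pi_jXR_j$ and, for $t\ge0$, the map
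\[
L_tX=\mathbf BX+\sum_j\Pi_jX\big(Z_j+sR_j+t(I-R_j)\big).
\]
Then $L_t=L_0+t(I-\mathbf R)$, $\mathbf RV=V$ and $\mathbf RL_0V=sV$. As $t\to\infty$, the polynomial $t^{-\dim\ker\mathbf R}\det(L_t-z)$ converges to the determinant of $\mathbf RL_0-z$ on the range of $\mathbf R$. This limit is a nonzero polynomial vanishing at $s<0$. By Hurwitz's theorem, we can fix $t$ such that $L_tX_0=z_0X_0$ with $X_0\ne0$ and $\Re z_0<0$.

Let $S_j\ge0$ and $S_j'$ be the symmetric and antisymmetric parts of the real matrix $Z_j+sR_j+t(I-R_j)$. Then
\[
\mathbf BX_0+\sum_j\Pi_jX_0(S_j+S_j'-z_0)=0 .
\]
To obtain symmetric matrices we double the system. Put $m=2n$, $B_{n+p}=B_p$, $X_1=(X_0,\ii X_0)$, and
\[
\tilde S_j=\begin{pmatrix}S_j&0\\0&S_j\end{pmatrix}-(\Re z_0)I,\qquad
\tilde H_j=\begin{pmatrix}0&S_j'\\-S_j'&0\end{pmatrix}-(\Im z_0)I .
\]
Both are real symmetric, $\tilde S_j>0$, and
\begin{equation}\label{double}
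\mathbf BX_1+\sum_j\Pi_jX_1(\tilde S_j+\ii\tilde H_j)=0 .
\end{equation}

$\bullet$ Step 3. Removal of the dissipation. Given the $T_j$, choose $\delta>0$ with $\tilde S_j\ge\delta T_j$ for all $j$. The map $\mathbf TX=\sum_j\Pi_jXT_j$ is positive definite. For $\zeta\in\C$ set
\[
M(\zeta)X=-\mathbf T^{-1}\Big(\mathbf BX+\sum_j\Pi_jX\big(\zeta(\tilde S_j-\delta T_j)+\ii\tilde H_j\big)\Big).
\]
Let $u(\zeta)$ be the largest real part of an eigenvalue of $M(\zeta)$. The function $u$ is continuous, and it is subharmonic by Lemma \ref{Ves} applied to $e^{M(\zeta)}$. By \eqref{double}, $u(1)\ge\delta$.

If $\Re\zeta\ge0$ and $M(\zeta)X=zX$, then $\Re z\,\langle\mathbf TX,X\rangle\le\|\mathbf B\|\|X\|^2$. So $u$ is bounded above on the closed right half-plane. The Phragm\'en--Lindel\"of principle gives $y\in\R$ with $u(\ii y)>0$. This is \eqref{finite} with $H_j=\tilde H_j+y(\tilde S_j-\delta T_j)$.
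\end{proof}

\subsection{A resonant Schr\"odinger operator}

We now build an operator for which every speed has $m$ modes at one common time frequency. Two ideas come from Colin de Verdi\`ere \cite{CdV1,CdV2}: tuning finitely many eigenvalues by a topological argument near a decoupled limit, and controlling their splitting through the independence of products of eigenfunctions.

\begin{prop}\label{resonant}
Let $d\ge2$, $m\ge1$ and $\eta>0$. There are a bounded open box $Q\subset\R^d$, a potential $1\le q\in L^\infty(Q)$ and $\tau>0$ such that the Dirichlet operator $A=-\Delta+q$ has the following properties.

a) For each $j$, $\ker(c_j^2A-\tau^2)$ has an orthonormal basis of real functions $\phi_{j1},\dots,\phi_{jm}\in C(\overline Q)$. We write $\phi_j=(\phi_{j1},\dots,\phi_{jm})^T$.

b) There are pairwise disjoint boxes $Q_{jp}\subset Q$ with $\|\phi_{jp}\|_{L^2(Q\setminus Q_{jp})}<\eta$.

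c) The products $\phi_{jp}\phi_{jp'}$, for $1\le j\le r$ and $p\le p'$, are linearly independent.

d) There are points $\xi_1,\dots,\xi_m\in Q$ such that all the matrices $\Phi_j=(\phi_j(\xi_1),\dots,\phi_j(\xi_m))$ are invertible.
\end{prop}

\begin{proof}
$\bullet$ Step 1. The variables $x_2,\dots,x_d$. Let $Q'=(0,\pi)\times\prod_{i=3}^d(0,\ell_i)$, where $1$ and the $\pi^2/\ell_i^2$ are rationally independent. Its Dirichlet spectrum $\Lambda$ is simple. Assign distinct powers of two $n_\alpha$ to the pairs $\alpha=(j,p)$. Let $\chi_\alpha$ be the normalized eigenfunction proportional to $\sin(n_\alpha x_2)\prod_{i\ge3}\sin(\pi x_i/\ell_i)$, and let $\nu_\alpha$ be its eigenvalue.

Take $\tau$ so large that $\kappa_\alpha=\tau^2/c_j^2-\nu_\alpha>2$ for all $\alpha=(j,p)$. Avoiding countably many values of $\tau$, we also arrange that the numbers
\begin{equation}\label{distinct}
\tau^2/c_j^2-\nu,\qquad1\le j\le r,\quad\nu\in\Lambda,
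\end{equation}
are pairwise distinct. The positive ones form a finite set $\Sigma$, which contains the $\kappa_\alpha$.

$\bullet$ Step 2. The variable $x_1$. We construct an operator whose spectrum meets $\Sigma$ exactly at the $\kappa_\alpha$. Choose $t_\alpha^0\in(1,2)$, again avoiding a countable set, so that none of the numbers
\begin{equation}\label{higher}
t_\alpha^0+k^2(\kappa_\alpha-t_\alpha^0),\qquad k=2,3,\dots,
\end{equation}
lies in $\Sigma$. Choose $0<\delta<\min_\alpha(t_\alpha^0-1)$ so that the points of $\Sigma$ are more than $4\delta$ away from each other and from the numbers \eqref{higher}. In a bounded open interval $J$, place open intervals $J_\alpha\Subset J$ of lengths $\pi(\kappa_\alpha-t_\alpha^0)^{-1/2}$ with disjoint closures.

For $t$ in the cube $\max_\alpha|t_\alpha-t_\alpha^0|\le\delta$ and $h\ge1$, let $q_{t,h}=t_\alpha$ on $J_\alpha$ and $q_{t,h}=h$ elsewhere. Let $A_{t,h}=-\partial_1^2+q_{t,h}$ on $J$, with Dirichlet conditions. As in the proof of Lemma \ref{wall}, when $h\to\infty$, $A_{t,h}^{-1}$ converges in norm to the direct sum of the Dirichlet inverses of $-\partial_1^2+t_\alpha$ on the $J_\alpha$, extended by zero. The convergence is uniform in $t$, because all these inverses are $1$-Lipschitz in $t$. The limiting Dirichlet eigenvalues are $t_\alpha+k^2(\kappa_\alpha-t_\alpha^0)$, $k\ge1$.

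Consequently, for large $h$, the spectrum of $A_{t,h}$ within distance $2\delta$ of $\Sigma$ consists of one simple eigenvalue $\kappa_\alpha(t,h)$ for each $\alpha$. It is continuous in $t$ and tends to $\kappa_\alpha+t_\alpha-t_\alpha^0$. Its eigenprojection tends to the projection on the ground state of $J_\alpha$. Both limits are uniform in $t$. The map
\[
t\longmapsto\big(t_\alpha+\kappa_\alpha-\kappa_\alpha(t,h)\big)_\alpha
\]
thus tends uniformly to $t^0$, and sends the cube into itself for large $h$. At a Brouwer fixed point, $\kappa_\alpha(t,h)=\kappa_\alpha$ for all $\alpha$. If $h$ is large enough, the real normalized eigenfunctions $\psi_\alpha$ also satisfy $\|\psi_\alpha\|_{L^2(J\setminus J_\alpha)}<\eta$.

$\bullet$ Step 3. The product. Put $Q=J\times Q'$, $Q_\alpha=J_\alpha\times Q'$, $q=q_{t,h}(x_1)$ and $\phi_\alpha=\psi_\alpha\chi_\alpha$. Separation of variables and the distinctness of \eqref{distinct} give a), and b) follows from Step 2.

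The $\psi_\alpha$ have finitely many zeros. So there is a segment parallel to the $x_2$-axis on which every $\phi_\alpha$ is a nonzero multiple of $\sin(n_\alpha x_2)$. On it, the products $\phi_\alpha\phi_\beta$ are trigonometric polynomials of degrees $n_\alpha+n_\beta$. Different unordered pairs give different degrees, which proves c). For $\xi_1,\dots,\xi_m$ on this segment, each $\det\Phi_j$ is real analytic, and not identically zero because the sines are independent. Their product is therefore nonzero somewhere, which proves d).
\end{proof}

\subsection{Perturbation of the resonance}

\begin{prop}\label{perturb}
In the setting of Proposition \ref{resonant}, let $C\in L^\infty(Q;\R^{N\times N})$ and let $H_1,\dots,H_r$ be real symmetric $m\times m$ matrices. Let $g$ be an eigenvalue of the map
\begin{equation}\label{G}
GY=\sum_{j,k}\Pi_j\int_QC\,\Pi_kY\phi_k\phi_j^T\,dx+\ii\sum_j\Pi_jYH_j,\qquad Y\in\C^{N\times m}.
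\end{equation}
For small $\eps>0$ there is a smooth connected open set $O_\eps\subset Q$ such that $(O_\eps,\eps C)$ has an eigenvalue
\begin{equation}\label{expansion}
\lambda_\eps=\ii\tau-\eps g/2+o(\eps).
\end{equation}
\end{prop}

\begin{proof}
The Gram matrix of the products in c) is invertible. So some real linear combination $w$ of them satisfies
\[
-\frac{c_j^2}\tau\int_Qw\,\phi_j\phi_j^T\,dx=H_j,\qquad j=1,\dots,r .
\]
The operator $L=DA-\tau^2$ is self-adjoint on $L^2(Q)^N$, with compact resolvent. By a), the map $Y\mapsto\sum_k\Pi_kY\phi_k$ is an isometry from $\C^{N\times m}$ onto $\ker L$. Its adjoint is $f\mapsto\sum_j\Pi_j\int_Qf\phi_j^T\,dx$. Under this identification, $G$ is the compression of $C-\ii\tau^{-1}wD$ to $\ker L$.

For $\lambda=\ii\tau-\eps z/2$ with $|z-g|\le1$, we have
\[
\lambda^2+D(A+\eps w)+\eps\lambda C=L+\ii\tau\eps\,(C-\ii\tau^{-1}wD-z)+O(\eps^2),
\]
with the remainder measured in operator norm. For small $\eps$, the block of this operator on $(\ker L)^\perp$ has a uniformly bounded inverse. The Schur complement on $\ker L$ is holomorphic in $z$ and equals $\ii\tau\eps\,(G-z+O(\eps))$. By Hurwitz's theorem it is singular at some $z_\eps\to g$, and there the full operator has a kernel.

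Since $q+\eps w\ge0$ for small $\eps$, Lemma \ref{holes} gives $O_\eps$ with an eigenvalue within $\eps^2$ of $\ii\tau-\eps z_\eps/2$.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{thm1}]
Sufficiency follows from Proposition \ref{energy}. Next, let $\theta<s<\sigma$ and take $P$ as in \eqref{sigma}. Since $\mu\to\infty$ uniformly as the diameter of $\Omega$ tends to $0$, \eqref{lower} shows that the monotone limit in \eqref{rate} is at least $\theta$. Hence it is at least $\sigma$.

Now let $s>\sigma$. Apply Proposition \ref{matrix} to $\B-sI$, with $r=1$ and $T_1=I$. It gives $B_1,\dots,B_m\in\B$ and $H_1$ such that
\[
G_0X=\mathbf BX+\ii XH_1
\]
has an eigenvalue of real part less than $s$. Apply Proposition \ref{resonant} with this $m$. Let $C=B_p$ on $Q_{1p}$ and $C=B_1$ on the rest of $Q$. By b),
\[
\Big\|\int_QC\phi_{1p}\phi_{1p'}\,dx-\delta_{pp'}B_p\Big\|=\Big\|\int_Q(C-B_p)\phi_{1p}\phi_{1p'}\,dx\Big\|\le2\eta\max_{B\in\B}\|B\| .
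\]
Thus the map \eqref{G} tends to $G_0$ as $\eta\to0$. Fix $\eta$ so that it has an eigenvalue $g$ with $\Re g<s$.

By Proposition \ref{perturb} and \eqref{scale} with $h=\eps$, the pair $(\eps O_\eps,C(\cdot/\eps))$ has the eigenvalue $\lambda_\eps/\eps$. Its coefficient is a $\B$-field, the diameter of its domain is $O(\eps)$, and for small $\eps$
\[
\omega\big(\eps O_\eps,C(\cdot/\eps)\big)\le-2\Re\lambda_\eps/\eps=\Re g+o(1)<s .
\]
This proves \eqref{rate}. If $\sigma<0$, the choice $s=0$ gives an eigenvalue of positive real part, and so a growing solution.

It remains to prove necessity when $\sigma=0$. Choose pairs $(\Omega_n,C_n)$ as above, with diameter at most $4^{-n}$ and decay rate less than $1/n$. Place disjoint translates of the $\Omega_n$ in a ball, and let $\Omega$ be their union, with the corresponding field $C$. Solutions on a component extend by zero, so $\omega(\Omega,C)\le0$.
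\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
i) Take $s>0$ and $P$ as in \eqref{sigma}, and apply Proposition \ref{energy} with $s\operatorname{ess\,inf}a$ in place of $s$.

ii) Let $B_0\in\B$ be invertible. Take $m$ and $B_1,\dots,B_m$ from Proposition \ref{matrix}, and then $Q$, $\xi_p$, $\Phi_j$ from Proposition \ref{resonant} with $\eta=1$. The points $\xi_p$ are distinct, since $\Phi_1$ is invertible. Let $H_j$, $z$, $X$ solve \eqref{finite} for $T_j=(\Phi_j^T\Phi_j)^{-1}$.

For small $\rho>0$, let $\beta_p$ be the ball of radius $\rho$ about $\xi_p$. Put $C=|\beta_p|^{-1}B_p$ on $\beta_p$ and $C=\rho B_0$ on the rest of $Q$. Form \eqref{G} with this $C$, and with $\Phi_jH_j\Phi_j^T$ in place of $H_j$. As $\rho\to0$, it converges to
\[
G_0Y=\sum_j\Pi_j\Big(\mathbf B\Big(\sum_k\Pi_kY\Phi_k\Big)+\ii Y\Phi_jH_j\Big)\Phi_j^T .
\]
For $Y=\sum_j\Pi_jX\Phi_j^{-1}\ne0$, equation \eqref{finite} gives
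\[
G_0Y=\sum_j\Pi_j(\mathbf BX+\ii XH_j)\Phi_j^T=-z\sum_j\Pi_jXT_j\Phi_j^T=-zY .
\]
We can therefore fix $\rho$ so that $G$ has an eigenvalue $g$ with $\Re g<0$.

By \eqref{expansion}, $\Re\lambda_\eps>0$ for small $\eps$, and $\arg\lambda_\eps$ tends to $\pi/2$ from below. Since $B_0$ is invertible, $\lambda D^{-1}B_0$ has an eigenvalue in $(-\infty,0]$ for only finitely many values of $\arg\lambda$. Fix a small $\eps$ for which $\arg\lambda_\eps$ is none of them. Shrink $O_\eps$ by \eqref{scale}, which preserves this argument, and translate it so that its closure lies in $\Omega$. Lemma \ref{wall} then gives an eigenvalue of positive real part on $\Omega$. The coefficient takes finitely many values, each a positive multiple of an element of $\B$. So it has the required form $aB$.

Suppose that $\B$ is convex. Extend $a$ by $1$ and $B$ by $B_0$ outside $\Omega$. With standard nonnegative mollifiers $\varrho_k$, put $a^{(k)}=a*\varrho_k$ and $B^{(k)}=((aB)*\varrho_k)/a^{(k)}$. These are a smooth weight and a smooth $\B$-field, and their product tends to $aB$ boundedly almost everywhere. As $K_\Omega$ is compact, $K_\Omega D^{-1}a^{(k)}B^{(k)}\to K_\Omega D^{-1}aB$ in norm. By Lemma \ref{persist}, the unstable eigenvalue persists for large $k$.

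iii) If \eqref{L} holds, the same $P$ works on a compact neighborhood of $\B$, and i) applies. Otherwise $\sigma\le0$. Every neighborhood of $\B$ contains a set $\B-\delta I$, with $\delta>0$, that has an invertible element. The number \eqref{sigma} for this set is $\sigma-\delta<0$, and ii) applies.
\end{proof}

\section{Extension and Remarks}

For two equations and two materials, Theorem \ref{thm1} and Lemma \ref{SN} give an explicit criterion.

\begin{cor}
Let $d\ge2$, $N=2$, $D=I$ and $\B=\{B_1,B_2\}$. System \eqref{wave} is exponentially stable for all bounded open sets and all $\B$-fields if and only if both matrices have positive trace and determinant, and neither $B_1B_2$ nor $B_1B_2^{-1}$ has a negative real eigenvalue.
\end{cor}

For example, take $B_1=\left(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right)$ and $B_2=\left(\begin{smallmatrix}1&0\\-b&1\end{smallmatrix}\right)$. Every convex combination satisfies the criterion of \cite{CW}, for every $b$. Stability for all arrangements holds exactly when $|b|<2$.

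The next two theorems show that the dimension and the variation of the weight are both essential. They rely on a frequency domain lemma.

\begin{lem}\label{freq}
Suppose that $\|\lambda U\|_{L^2}\le M\|h\|_{L^2}$ whenever $\Re\lambda>0$, $U\in H^1_0(\Omega)^N$ and $\lambda^2U-D\Delta U+\lambda CU=h\in L^2(\Omega)^N$. Then \eqref{wave} is exponentially stable.
\end{lem}

\begin{proof}
There is no eigenvalue with $\Re\lambda>0$, so $\mathcal R=(\lambda-\mathcal A)^{-1}$ exists there. Let $\mathcal A_0$ be the generator for $C=I$. By Proposition \ref{energy}, its resolvent $\mathcal R_0$ is bounded on this half-plane. The difference $\mathcal P=\mathcal A-\mathcal A_0$ is $(U,V)\mapsto(0,(I-C)V)$, so the hypothesis bounds $\mathcal P\mathcal R\mathcal P$. Now use $\mathcal R=\mathcal R_0+\mathcal R_0(\mathcal P+\mathcal P\mathcal R\mathcal P)\mathcal R_0$ and Lemma \ref{Pr}.
\end{proof}

\begin{thm}\label{thm1d}
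Let $D=I$, $0<\rho<1/2$ and
\[
\B=\Big\{(b_{ik}):\ \max_i\sum_k|b_{ik}-\delta_{ik}|\le\rho\Big\}.
\]
If $d=1$, then \eqref{wave} with $C=aB$ is exponentially stable for every bounded open set, every weight and every $\B$-field. However, $\sigma=1-\rho(1+\sqrt N)/2$. This is negative for $N\ge10$ and $\rho$ close to $1/2$. Hence Theorems \ref{thm1} and \ref{thm2} fail for $d=1$ and $N\ge10$.
\end{thm}

\begin{proof}
Let $\Re\lambda>0$ and consider one component of $\Omega$, say $(0,\ell)$. Let $f$, $g$ be nonzero solutions of $u''=(\lambda^2+\lambda a)u$ with $f(0)=g(\ell)=0$, and let $W=f'g-fg'$. Put
\[
m_-(x)=\int_0^xa|f|^2,\qquad m_+(x)=\int_x^\ell a|g|^2 .
\]
Integration by parts gives $\Re(f'\bar f/\lambda)\ge m_->0$ and $-\Re(g'\bar g/\lambda)\ge m_+>0$ in $(0,\ell)$. Therefore
\[
\frac{|W|}{|\lambda fg|}\ge\Re\,\frac1\lambda\Big(\frac{f'}f-\frac{g'}g\Big)\ge\frac{m_-}{|f|^2}+\frac{m_+}{|g|^2}\ge\frac{2\sqrt{m_-m_+}}{|fg|}.
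\]
Consider the weighted Green kernel
\[
k(x,y)=\lambda W^{-1}\sqrt{a(x)a(y)}\,f(\min\{x,y\})\,g(\max\{x,y\}).
\]
By Lemma \ref{Hardy}, the part of $|k|$ on $\{y<x\}$ defines an operator of norm at most $2|\lambda/W|\sup\sqrt{m_-m_+}\le1$ on $L^2(0,\ell)$. The other part is its adjoint, so $|k|$ has operator norm at most $2$.

If $\lambda^2U-U''+\lambda aBU=h$, then $Z=\lambda\sqrt a\,U$ satisfies
\[
Z(x)=\int_0^\ell k(x,y)\big(a^{-1/2}h-(B-I)Z\big)(y)\,dy .
\]
Use the maximum norm on $\C^N$ inside the $L^2$ norm. Then $\|Z\|\le2\|a^{-1/2}h\|+2\rho\|Z\|$. As $\rho<1/2$, this bounds $\|\lambda U\|$ by a multiple of $\|h\|$, with a constant independent of $\lambda$ and of the component. Lemma \ref{freq} gives exponential stability.

The set $\B$ is invariant under conjugation by signed permutation matrices. Averaging over this group, we may take $P=I$ in \eqref{sigma}. Hence
\[
\sigma=\min_{B\in\B,\,|v|=1}v^TBv=1-\rho\max_{|v|=1}\|v\|_1\|v\|_\infty .
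\]
The maximum is the largest eigenvalue of the quadratic form $v_1(v_1+\dots+v_N)$, which is $(1+\sqrt N)/2$. Finally, a slightly larger $\rho$ gives a neighborhood of $\B$, so Theorem \ref{thm2} iii) fails as well.
\end{proof}

\begin{thm}\label{thm3}
Let $D=\diag(1,2,3)$ and $B=\diag(1,2,1)(I+gS)$, where $S$ is the matrix of a cyclic permutation of three coordinates. There is $g>2$ with the following property, on every nonempty bounded open set in dimension $d\ge2$. System \eqref{wave} with $C=aB$ is exponentially stable for every constant $a>0$, but has an exponentially growing solution for some smooth weight $a$.
\end{thm}

\begin{proof}
Put $\Gamma=\diag(1,2,1)$. For constants $a,\mu>0$ and $\lambda=\ii y\ne0$,
\[
\lambda^2+\mu D+a\lambda B=a\lambda\Gamma\big(I+\ii\diag(t)+gS\big),\qquad t_j=\frac{y-\mu D_{jj}/y}{a\Gamma_{jj}} .
\]
The vector $t$ lies in the plane $t_1+t_3=4t_2$. The matrix in parentheses has determinant $p(t)+g^3$, where $p(t)=\prod_j(1+\ii t_j)$.

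If $p(t)$ is real and negative, the angles $\arctan t_j$ sum to $\pm\pi$. By strict convexity of $-\log\cos$, we then have $|p(t)|\ge8$. Equality requires $t_1=t_2=t_3=\pm\sqrt3$, which is off the plane. Since $p$ is proper, the image of the plane is closed. So it misses $[-g^3,0]$ for some $g>2$, which we fix.

As the coupling parameter moves from $0$ to $g$, no root of $\det(\lambda^2+\mu D+a\lambda B)$ meets the imaginary axis. All roots therefore stay in the open left half-plane. Moreover, $|p(t)+g^3|\ge c|p(t)|$ on the plane, for some $c>0$. By Cramer's rule, $\lambda(\lambda^2+\mu D+a\lambda B)^{-1}$ is bounded on the imaginary axis, uniformly in $\mu$. The maximum principle extends this bound to $\Re\lambda>0$. Expansion in Dirichlet eigenfunctions and Lemma \ref{freq} prove the first assertion.

Now suppose that $P$ and $s\le0$ satisfy the constraints in \eqref{sigma}. Then $P$ is diagonal, and $P'=P\Gamma\ge P$ satisfies
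\[
P'(I+gS)+(I+gS)^TP'\ge2sP\ge2sP' .
\]
Testing on an eigenvector of $S$ for $e^{2\pi\ii/3}$ gives $s\le1-g/2$. Thus $\sigma<0$. Since $B$ is invertible, Theorem \ref{thm2} ii) applies.
\end{proof}

\begin{rem}[Comparison with ray analysis]
For the set $\B$ of Theorem \ref{thm1d}, the equation $\dot w=-\frac12B(x(t))w$ contracts the maximum norm exponentially along every path $x(t)$. Yet when $\sigma<0$ and $d\ge2$, Theorem \ref{thm1} gives growing waves. Uniform decay of the ODE along rays therefore does not rule out these instabilities.
\end{rem}

\begin{rem}[Scope]
In Theorem \ref{thm1} the domain is part of the construction, and for $\sigma=0$ our counterexample has infinitely many components. We do not decide whether \eqref{L} is necessary when both the domain and the weight are prescribed. Theorem \ref{thm2} covers the case $\sigma=0$ only through the neighborhood in iii).
\end{rem}

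\appendix
\section{Appendix}

\begin{lem}[\cite{DMM}; see also \cite{CM,DMa}]\label{DM}
Let $d\ge2$, let $Q\subset\R^d$ be bounded and open, and let $0\le q\in L^\infty(Q)$. There are open sets $O_n\subset Q$ such that, for every $f\in L^2(Q)$, $K_{O_n}f$ converges in $L^2(Q)$ to the solution $u\in H^1_0(Q)$ of $-\Delta u+qu=f$.
\end{lem}

\begin{lem}[\cite{Ves}]\label{Ves}
The logarithm of the spectral radius of a holomorphic matrix function of one variable is subharmonic.
\end{lem}

\begin{lem}[\cite{SN}]\label{SN}
Let $B_1,B_2\in\R^{2\times2}$ have their spectra in the open right half-plane. There is $P=P^T>0$ with $PB_i+B_i^TP>0$ for $i=1,2$ if and only if $B_1B_2$ and $B_1B_2^{-1}$ have no negative real eigenvalue.
\end{lem}

\begin{lem}[\cite{Pruss}]\label{Pr}
A $C_0$-semigroup on a Hilbert space is exponentially stable if and only if the resolvent of its generator exists and is uniformly bounded on $\{\Re\lambda>0\}$.
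\end{lem}

\begin{lem}[\cite{Muck}]\label{Hardy}
For nonnegative $u,v\in L^2(0,\ell)$, the operator $h\mapsto v(x)\int_0^xuh$ on $L^2(0,\ell)$ has norm at most $2\sup_x\|u\|_{L^2(0,x)}\|v\|_{L^2(x,\ell)}$.
\end{lem}

\end{document}
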